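\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\Pb}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\id}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\nbf}{\medskip\noindent\textbf}

\title{A Logarithmic Disturbance Margin Is Sufficient and, under Randomized ETH, Necessary for Polynomial-Time Constrained LQR with a Safe Linear Backup}
\author{Claude}
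\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how closely an efficient controller can approach the best nonlinear policy for a linear quadratic regulator with hard polytopic constraints. The model is known, and a linear policy that uses at most half of each constraint is given. The disturbances are i.i.d.\ with zero mean and an explicitly described finite distribution. One parameter $N$ bounds the length and the magnitudes of the data. A safe controller has margin $\beta$ if it nearly matches the cost of the best safe causal policy that faces disturbances $\beta$ times larger. We give a controller that runs in time polynomial in $N$ and has margin $O(\log N)$. Our main result is a matching lower bound. Under the randomized Exponential Time Hypothesis, no polynomial-time controller attains margin $o(\log N)$ within polynomially many steps, even if its cost may be larger by a factor $N^{c}$ for a fixed $c>0$. Under the same hypothesis, any constant margin requires time $N^{\Omega(\log N/\log\log N)}$.
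\end{abstract}

\section{Introduction}

Performance guarantees for constrained control are usually stated against a restricted class of policies. Consider the linear quadratic regulator (LQR) with dynamics $x_{t+1}=Ax_t+Bu_t+w_t$, whose states and inputs must stay in a polytope under all bounded disturbances. \citet{li2021safe} learn to control this system safely, with regret $\tilde O(T^{2/3})$ against the best safe \emph{linear} policy. They choose that benchmark because no efficient way to compute the optimal policy is known, even for a known model. They extend the guarantee to one robust model predictive control (RMPC) scheme and leave stronger benchmarks open.

This raises a question that comes before learning: how much performance must \emph{any} efficient controller give up? Each richer family of policies has its own bad examples, but such examples say nothing about the next family. Hardness of exact optimization would not settle the matter either, since a designer can accept a small loss in the tolerated disturbance level.

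We measure the loss in those units. Let $J^*_\beta$ be the optimal average cost over all safe causal policies when the disturbances are multiplied by $\beta\geq1$. The controller faces the original disturbances and is compared with $J_\beta^*$. We call $\beta$ its \emph{margin}.

\nbf{Our contributions.} We determine the order of the best margin attainable in polynomial time. Throughout, a strictly safe linear policy is given, the disturbance law is finite and explicit, and $N$ bounds the length and magnitudes of the data (Section~\ref{sec:form}).

First, we construct a controller that is always safe and has average cost at most $J^*_\beta+\epsilon$ for $\beta=O(\epsilon_F^{-1}\log(N/\epsilon))$. Here $\epsilon_F$ is the fraction of each constraint that the given linear policy leaves unused. The controller is computed by convex quadratic programs. Neither the polytope nor the disturbance law needs to be symmetric.

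Second, and mainly, we prove that the logarithm is necessary under the randomized Exponential Time Hypothesis (rETH). For $\epsilon_F=1/2$, a margin $\beta=o(\log N)$ requires time $N^{\Omega(\log N/(\beta+\log\log N))}$. The bound places no restriction on the form of the controller, so it covers RMPC, neural policies and learning algorithms alike. It holds for stable plants with box constraints and diagonal costs.

The main difficulty is that a margin destroys the usual reductions. Shrinking a disturbance has the same effect on a convex constraint as replacing it, with probability $1-1/\beta$, by a sample that the controller makes up. We build an interactive proof out of linear inequalities that stays sound when almost all of the verifier's coins are forged in this way.

\nbf{Related work.} \emph{Learning constrained LQR.} \citet{dean2019} and \citet{li2021safe} compete with linear policies. \citet{hutchinson2026} obtain $\tilde O(\sqrt T)$ regret against linear policies under chance constraints. \citet{schiffer2024,schiffer2025} treat nonlinear benchmarks in dimension one.

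\emph{Robust MPC and nonlinear disturbance feedback.} Our controller combines known devices. It uses a tube around a reference \citep{mayne2005}, a sum of responses to past disturbances \citep{goulart2006,rakovic2012}, and a predictive safety test \citep{wabersich2018}. The closest design is that of \citet{yu2020}, who split disturbances between controllers tuned for performance and for safety, and compare the result with the best linear controller. Our comparison is with all causal policies.

\emph{Complexity of stochastic programs.} \citet{dyer2006} prove PSPACE-hardness of multistage problems with decision-dependent probabilities. Two-stage problems are \#P-hard at high accuracy \citep{dyer2006,hanasusanto2016}. \citet{shapiro2005} argue that multistage problems should be intractable even at moderate accuracy, while \citet{swamy2012} give approximation schemes for a class with a fixed number of stages. We know of no earlier lower bound for our problem that survives a constant disturbance margin.

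\emph{Borrowed techniques.} The margin is a form of resource augmentation \citep{kp2000}. The upper bound uses the entropy proof of Chang's inequality \citep{imr2014}, applied to constraint slacks as in \citet{clrs2016}, and a Bernstein-type approximation \citep{nemirovski2006}. The lower bound uses the sum-check protocol \citep{lfkn1992} and local distributions in the style of \citet{sherali1990}. Deriving hardness of stochastic problems from interactive proofs follows \citet{condon1997}. Our bitwise comparison of tags is inspired by \citet{hastad2007}.

\nbf{Notations.} We write $[k]=\{1,\dots,k\}$, $\one$ for the all-one vector, $\id$ for an indicator, and $y^+=\max(y,0)$. The function $\log$ has base two. The symbols $c,C,C_0,C_1,\dots$ and $O(\cdot)$ refer to absolute constants.

\section{Problem formulation}\label{sec:form}

Let $z_t=(x_t,u_t)\in\mathbb R^{n+m}$ and $\Theta=[A\ \ B]$. The system, constraint set and stage cost are
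\[
x_{t+1}=\Theta z_t+w_t,\quad x_0=0,\qquad \Z=\{z:Dz\leq\one\},\qquad l(z)=x^\top Qx+u^\top Ru,
\]
with $Q,R$ positive definite. Row $i$ of $D$ is $D_i$. A policy chooses $u_t$ from $w_0,\dots,w_{t-1}$ and independent randomness. Past disturbances can be recovered from the states because the model is known. A policy is \emph{safe} if $z_t\in\Z$ for all $t$ and all disturbances in $\W=[-1,1]^n$.

\nbf{Benchmark.} Replace $w_t$ by $\beta w_t$ and $\W$ by $\beta\W$. For this system, let
\[
J^*_\beta=\inf_{\text{safe policies}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\E\, l(z_t),
\]
with $\inf\emptyset=\infty$. The optimal value of the original problem is $J_1^*$. Scaling a trajectory down preserves safety and lowers its cost, so $J^*_\beta$ is nondecreasing in $\beta$. Also, $J^*_\beta/\beta^2$ is the optimal cost under the original disturbances and the tightened constraints $\Z/\beta$.

\nbf{Assumptions.} The first assumption corresponds to the strict feasibility condition of \citet{li2021safe}, with the gain supplied as part of the input.

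\begin{assumption}\label{ass:K}
We are given $K$ and $\epsilon_F\in(0,1/2]$ such that $u_t=-Kx_t$ keeps $Dz_t\leq(1-\epsilon_F)\one$ for all $t$ and all disturbances in $\W$.
\end{assumption}

\begin{assumption}\label{ass:w}
The $w_t\in\W$ are i.i.d.\ with zero mean. Their coordinates are partitioned into independent blocks. Each block is uniform on a given finite list of vectors, with repetitions allowed.
\end{assumption}

A single block gives any centered empirical distribution, and $n$ blocks give independent coordinates. We write $w_t=\sum_jw_t^j$, where $w_t^j$ is block $j$ padded with zeros.

\begin{definition}[Size]
An instance of size $N\geq2$ consists of rational data satisfying Assumptions~\ref{ass:K} and~\ref{ass:w}, with total bit length at most $N$, all entries at most $N$ in absolute value, $\epsilon_F\geq1/N$, and $\Z\subseteq[-N,N]^{n+m}$.
\end{definition}

In particular, $n+m$, the number of constraints and the list lengths are at most $N$. As is usual for regret bounds, ``polynomial'' permits polynomial dependence on magnitudes as well as on dimensions.

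\section{Preliminaries}

\subsection{Tubes around a Reference}

\begin{lemma}\label{lem:tube}
Let $z'_t=(x'_t,u'_t)$ be a sequence with $x'_0=0$. Apply $u_t=u'_t-K(x_t-x'_t)$, and put $\tilde w_t=w_t+\Theta z'_t-x'_{t+1}$. Then
\[
\textstyle\sum_{t<T}\|z_t-z'_t\|_\infty\leq N^2\sum_{t<T}\|\tilde w_t\|_\infty.
\]
If $Dz'_t\leq(\epsilon_F/2)\one$ and $\|\tilde w_t\|_\infty\leq1+\epsilon_F/2$ for all $t$, then $z_t\in\Z$ for all $t$.
\end{lemma}
\begin{proof}
The difference $z_t-z'_t=\sum_{k=1}^t\Phi_k\tilde w_{t-k}$ is the response of the policy $-K$ to $\tilde w$. By Assumption~\ref{ass:K}, each row of $[\Phi_1\ \Phi_2\ \cdots]$ has absolute sum at most $N$. Hence $\sum_k\|\Phi_k\|_\infty\leq N^2$, which gives the first claim. The second follows from $\epsilon_F/2+(1-\epsilon_F)(1+\epsilon_F/2)\leq1$.
\end{proof}

\subsection{Facts from Complexity Theory}

A convex quadratic program (QP) with rational data can be solved exactly in polynomial time \citep{kozlov1979}.

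The hypothesis rETH states that, for some $\eta>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\eta v})$. Call a formula \emph{sparse} if its clauses have at most three literals and each variable occurs at most three times. By the sparsification lemma \citep{ipz2001} and the standard copying of variables, rETH implies the same statement for sparse formulas, with a smaller $\eta$.

\section{Safe Control Algorithm}

The controller tracks a reference that is a constant plus one response to each recent disturbance. The responses may be nonlinear in the disturbance. A QP chooses them so that the reference rarely violates the constraints, and an online test enforces the constraints on every trajectory.

Fix an integer $\beta\geq1$ and an accuracy $\epsilon\in\{1,1/2,1/3,\dots\}$. Set
\[
\theta=\epsilon_F/4,\qquad \delta=\epsilon/(7N^6),\qquad \bar H=N^6/\delta^2,\qquad \ell=\lceil\log(3N^3)\rceil .
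\]

\nbf{(i) The quadratic program.} Fix a memory length $H\leq\bar H$. The variables are a center $\bar z=(\bar x,\bar u)$ and a vector $\psi_{k,j}(\xi)\in\mathbb R^{n+m}$ for each lag $k\in[H]$, block $j$ and value $\xi$ of that block. A superscript $x$ denotes the state part, and $\E$ averages over $\xi$. Put $\sigma_i=2-D_i\bar z$, and let $\mathcal G$ consist of the multiples of $1/(NH)$ in $[-1,1]$. The program is
\begin{subequations}\label{eq:qp}
\begin{align}
\min\quad& l(\bar z)+\sum_{k,j}\E\,l(\psi_{k,j}(\xi))\notag\\
\text{s.t.}\quad&\bar x=\Theta\bar z,\quad \psi^x_{1,j}(\xi)=\beta\xi,\quad \psi^x_{k+1,j}(\xi)=\Theta\psi_{k,j}(\xi)\ \ (k<H),\label{eq:dyn}\\
&D\bar z\leq\one,\quad \E\,\psi_{k,j}(\xi)=0,\quad D_i\psi_{k,j}(\xi)\leq\sigma_i,\label{eq:point}\\
&\sum_{k,j}\E\max_{\mu\in\mathcal G}\big(\mu D_i\psi_{k,j}(\xi)-\mu^2\sigma_i/2\big)\leq2\ell\sigma_i,\label{eq:budget}\\
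&\|\Theta\psi_{H,j}(\xi)\|_\infty\leq\delta/N,\label{eq:end}
\end{align}
\end{subequations}
for all free indices. Constraint \eqref{eq:budget} limits the total fluctuation of row $i$ in proportion to $\sigma_i$, which is one plus its mean slack. With one auxiliary variable per maximum, \eqref{eq:qp} is a convex QP of polynomial size.

\nbf{(ii) The acceptance test.} Let $\psi_k(w)=\sum_j\psi_{k,j}(w^j)$ and $\theta_t=\min(\theta,t\delta/N)$. The reference is
\begin{equation}\label{eq:ref}
z'_t=\theta_t\bar z+\frac1\beta\sum_{k=1}^H\chi_{t-k}\,\psi_k(w_{t-k}).
\end{equation}
The bit $\chi_s$ records whether $w_s$ is accepted. We set $\chi_s=0$ for $s<0$ and omit terms with $\chi_s=0$. A rejected disturbance is handled by the tube gain $K$. The ramp $\theta_t$ plays the role of the slow policy updates of \citet{li2021safe}.

\begin{algorithm}[h]
\caption{Tube control with tested responses}\label{alg}
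\begin{enumerate}
\item Solve \eqref{eq:qp} for every $H\in[\bar H]$ and keep a solution of least value. If none is feasible, use $u_t=-Kx_t$ forever.
\item At time $t$, apply $u_t=u'_t-K(x_t-x'_t)$ and recover $w_t$ from $x_{t+1}$.
\item If $\theta_t<\theta$, or a test failed at one of the times $t-H,\dots,t-1$, set $\chi_t=0$.
\item Otherwise test $w_t$. It passes if it lies in the support of the disturbance law and \eqref{eq:ref}, with $\chi_t=1$ and all later bits zero, satisfies $Dz'_\tau\leq2\theta\one$ for $t<\tau\leq t+H$. Set $\chi_t=1$ if it passes and $\chi_t=0$ if it fails.
\end{enumerate}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Constraint Satisfaction and Cost Bound}

\begin{theorem}[A logarithmic margin suffices]\label{thm:upper}
There is a constant $C$ with the following property. On every instance of size $N$, Algorithm~\ref{alg} with $\beta=\lceil C\epsilon_F^{-1}\log(N/\epsilon)\rceil$ is safe. Its first $T$ steps take time polynomial in $N$, $1/\epsilon$ and $T$, and
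\[
\sum_{t<T}\E\,l(z_t)\leq T(J^*_\beta+\epsilon)+(N/\epsilon)^C\qquad\text{for all }T.
\]
\end{theorem}

The logarithm comes from an entropy bound. Under any safe policy, the slack of a constraint is a bounded nonnegative function of independent disturbances. After a shift and a normalization, it is a probability density with relative entropy $O(\log N)$. This one budget controls the separate effects of all past disturbances, however long the memory of the policy is.

\subsection{Lower Bound}

Call $\beta(\cdot)$ a \emph{sublogarithmic margin} if it takes positive integer values, is nondecreasing and computable in time polynomial in $N$, and satisfies $\beta(N)=o(\log N)$.

\begin{theorem}[A logarithmic margin is necessary]\label{thm:lower}
Assume rETH. There is $c>0$ such that, for every sublogarithmic margin $\beta(\cdot)$, no randomized controller does both of the following on all instances of sufficiently large size $N$ with $\epsilon_F=1/2$.
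\begin{enumerate}
\item[(i)] It runs for some number $T=T(N)\geq N$ of steps, with total computation time at most
\[
N^{\,c\log N/(\beta(N)+\log\log N)}.
\]
\item[(ii)] With probability at least $2/3$, it keeps $z_0,\dots,z_T$ in $\Z$ and achieves
\[
\frac1T\sum_{t<T}l(z_t)\leq N^c\big(J^*_{\beta(N)}+1\big).
\]
\end{enumerate}
This remains true for instances with $A$ nilpotent, $Q,R$ diagonal, $\Z$ a box, and $\E\,w_tw_t^\top\succeq I/N$.
\end{theorem}

\nbf{On tightness.} The time in (i) exceeds every polynomial. On the other hand, by Theorem~\ref{thm:upper} and Markov's inequality, Algorithm~\ref{alg} achieves (ii) in polynomial time with $\beta=O(\log N)$. The two margins therefore agree up to a constant factor.

\nbf{On regret.} Taking $T$ to be a large enough power of $N$ gives the following consequence.

\begin{corollary}
Assume rETH, and fix $\eta>0$ and a sublogarithmic margin $\beta(\cdot)$. No algorithm with running time polynomial in $N$ and $T$ can, on every instance with $\epsilon_F=1/2$ and for every $T$, satisfy the constraints and achieve
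\[
\textstyle\sum_{t<T}l(z_t)-TJ^*_{\beta(N)}\leq\mathrm{poly}(N)\,T^{1-\eta}
\]
with probability at least $2/3$. This holds even though the algorithm is given the model.
\end{corollary}

\nbf{On the proof.} Theorem~\ref{thm:lower} follows from an unconditional reduction. Let $\#\varphi$ be the number of satisfying assignments of $\varphi$.

\begin{proposition}\label{prop:gap}
There are integer constants $C_0,C_1\geq2$ such that the following holds for large $v$. Let $\varphi$ be a sparse formula on $v$ variables, $\beta$ an integer with $6\log v\leq\beta\leq v$, $p\in[v^6,v^7]$ a prime, and $\Gamma\geq2^{C_0\sqrt{v\beta}}$ a power of two. In time $\Gamma^{O(1)}$ one can construct an instance of size $\Gamma^{C_1}$, of the special form in Theorem~\ref{thm:lower}, such that:
\begin{enumerate}
\item[(a)] if $p$ divides $\#\varphi$, then $J_\beta^*\leq1$;
\item[(b)] otherwise, under the original disturbances, every policy satisfies $\Pb\big(l(z_t)\leq\Gamma,\ z_{t+1}\in\Z\big)\leq1/10$ for all $t\geq\Gamma$.
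\end{enumerate}
\end{proposition}

The controller acts as a prover who claims that $p$ divides $\#\varphi$, and the disturbances act as the verifier's coins. We group the sum-check protocol into $r\approx\sqrt{v/\beta}$ rounds. By convexity, the prover may present a mixture of transcripts, in which each coin is genuine with weight only about $1/\beta$. We therefore supply $48r\beta$ coins and demand a proof for \emph{every} set of $r$ of them. Some part of the mixture then contains $r$ genuine coins. Short random tags let linear inequalities isolate that part. Comparing a forged tag with the genuine one takes at most two bits on average, so $2^{O(r\beta)}$ tag patterns suffice. This is what makes the bound tight.

\section{Discussions and Future Work}

\nbf{Comparing with RMPC.} For constant $\epsilon_F$ and under rETH, no RMPC scheme with polynomial computation and polynomial settling time improves on the worst-case margin of Algorithm~\ref{alg} by more than a constant factor. Re-optimization may of course do much better on a particular plant.

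\nbf{Scope.} The hard instances have growing dimension, polynomially large condition numbers, asymmetric bounds and dependent disturbance coordinates. Theorem~\ref{thm:lower} says nothing about classes that exclude one of these features. Theorem~\ref{thm:upper} assumes that the model and the disturbance law are known.

\nbf{Future work.} Open questions include (i) whether intermediate margins are attainable in time $N^{O(\log N/\beta)}$, (ii) the threshold for symmetric constraints or independent coordinates, (iii) the right dependence on $\epsilon_F$, and (iv) a version of Theorem~\ref{thm:upper} that learns the model safely.

\appendix
\section*{Appendices}
\begin{itemize}
\item Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}.
\item Appendix~\ref{app:game} encodes a formula as a game with linear constraints.
\item Appendix~\ref{app:sound} shows that the game stays sound under shrunken disturbances.
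\item Appendix~\ref{app:plant} builds the plant and proves Proposition~\ref{prop:gap} and Theorem~\ref{thm:lower}.
\end{itemize}

\section{Safety and Cost of the Algorithm}\label{app:upper}

Let $\hub(y)=\max_{|\mu|\leq1}(\mu y-\mu^2/2)$. It equals $y^2/2$ for $|y|\leq1$ and $|y|-1/2$ otherwise. We use two inequalities:
\begin{equation}\label{eq:hub}
e^y\leq1+y+2\hub(y)\quad(y\leq1),\qquad \hub(1-f)\leq2(f\ln f-f+1)\quad(f\geq0).
\end{equation}
The first reads $e^y\leq1+y+y^2$ on $[-1,1]$ and $e^y\leq|y|$ below $-1$. In the second, the right side minus the left side is convex, and it vanishes with its derivative at $f=1$.

\begin{lemma}[The QP is a relaxation]\label{lem:relax}
If $J_\beta^*<\infty$, then \eqref{eq:qp} has value at most $J^*_\beta$ for some $H\in[\bar H]$.
\end{lemma}
\begin{proof}
Let $z_t$ be generated by a safe policy under the disturbances $\beta w_t$. For $t\geq\bar H+1$ and $k\leq\bar H+1$, define
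\[
\bar z^t=\E z_t,\qquad \psi^t_{k,j}(\xi)=\E[z_t\mid w^j_{t-k}=\xi]-\E z_t .
\]
Centered functions of distinct independent blocks are orthogonal. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
l(\bar z^t)+\sum_{k,j}\E\,l(\psi^t_{k,j})\leq\E\,l(z_t),\qquad\sum_{k,j}\E\|\psi^t_{k,j}\|_2^2\leq N^3 .
\end{equation}

Fix a row $i$. Let $s=2-D_iz_t\in[1,3N^3]$ and $\sigma=\E s$. The measure with density $s/\sigma$ has relative entropy at most $\ln(3N^3)\leq\ell$. Its marginal on $w^j_{t-k}$ has density $f_{k,j}=1-D_i\psi^t_{k,j}/\sigma\geq0$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence $\sum_{k,j}\E f_{k,j}\ln f_{k,j}\leq\ell$, and \eqref{eq:hub} gives
\[
\sum_{k,j}\E\,\hub(D_i\psi^t_{k,j}/\sigma)\leq2\ell .
\]
Thus $(\bar z^t,\psi^t)$ satisfies \eqref{eq:point} and \eqref{eq:budget} for every $H\leq\bar H$.

The dynamics give $\bar x^{t+1}=\Theta\bar z^t$, $\psi^{t,x}_{1,j}(\xi)=\beta\xi$ and $\psi^{t+1,x}_{k+1,j}=\Theta\psi^t_{k,j}$. Average over $t=\bar H+1,\dots,\bar H+T$ and take a convergent subsequence as $T\to\infty$. The variables are bounded, so the limit satisfies the equalities in \eqref{eq:dyn} for all $k\leq\bar H$. By convexity, it also satisfies \eqref{eq:point}, \eqref{eq:budget} and \eqref{eq:bessel}, with the policy's average cost in place of $\E\,l(z_t)$.

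By \eqref{eq:bessel}, some $H\in[\bar H]$ has $\sum_j\E\|\psi_{H+1,j}\|_2^2\leq N^3/\bar H$. Each value $\xi$ has probability at least $1/N$. So $\|\Theta\psi_{H,j}(\xi)\|_\infty^2\leq N^4/\bar H=(\delta/N)^2$, which is \eqref{eq:end}. Finally, take the infimum over policies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The time bound follows from the size of \eqref{eq:qp}. If no QP is feasible, then $J_\beta^*=\infty$ and the policy $-K$ is safe. Assume otherwise.

\emph{Safety.} If all undecided bits are set to zero, then $Dz'_\tau\leq2\theta\one$ for all $\tau$. This holds initially because $D\bar z\leq\one$, and the test preserves it. By \eqref{eq:dyn},
\begin{equation}\label{eq:resid}
\tilde w_t=(1-\chi_t)w_t+\beta^{-1}\chi_{t-H}\Theta\psi_H(w_{t-H})-(\theta_{t+1}-\theta_t)\bar x .
\end{equation}
Each of the last two terms has sup norm at most $\delta\leq\epsilon_F/4$. Lemma~\ref{lem:tube} now gives safety.

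\emph{Rejections are rare.} Fix $i$ and let $Y_{k,j}=D_i\psi_{k,j}(\xi)/\sigma_i$. These variables have mean zero and are at most $1$. Restricting $\mu$ to $\mathcal G$ lowers $\hub$ by at most $1/(8N^2H^2)$, so \eqref{eq:budget} yields $\sum_{k,j}\E\,\hub(Y_{k,j})\leq2\ell+1$. By \eqref{eq:hub}, for any fixed set $I$ of pairs $(k,j)$ with independent arguments,
\[
\Pb\Big(\sum_IY_{k,j}>\theta\beta\Big)\leq e^{4\ell+2-\theta\beta}.
\]
Each failed test is followed by $H$ rejections. So when $w_t$ is tested, the accepted times among $t-H+1,\dots,t-1$ form an interval ending at $t-1$, or there are none. A failure therefore implies one of at most $NH^2$ events of the above form, indexed by the row, by $\tau$ and by the start of the interval.

Let $t_0=N/\delta+H$. For $t\geq t_0$, a zero among $\chi_{t-H},\dots,\chi_t$ requires a failure in $[t-2H,t]$. This has probability at most $(2H+1)NH^2e^{4\ell+2-\theta\beta}$, which is at most $\delta$ when $C$ is large enough.

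\emph{Cost.} With $\theta_t=\theta$ and all bits set to one, \eqref{eq:ref} has expected cost $\theta^2l(\bar z)+\beta^{-2}\sum_{k,j}\E\,l(\psi_{k,j})$. By Lemma~\ref{lem:relax}, this is at most $J^*_\beta$. On $\Z$, the cost $l$ is at most $N^5$ and is $2N^4$-Lipschitz in the sup norm. For $t\geq t_0$ we obtain $\E\,l(z'_t)\leq J_\beta^*+N^5\delta$, and \eqref{eq:resid} gives $\E\|\tilde w_t\|_\infty\leq3\delta$. For $t<t_0$ we use $l(z'_t)\leq N^5$ and $\|\tilde w_t\|_\infty\leq2$. Lemma~\ref{lem:tube} then gives
\[
\sum_{t<T}\E\,l(z_t)\leq\sum_{t<T}\E\,l(z'_t)+2N^6\sum_{t<T}\E\|\tilde w_t\|_\infty\leq T(J^*_\beta+7N^6\delta)+5N^6t_0 .\qedhere
\]
\end{proof}

\section{A Game with Linear Constraints}\label{app:game}

Fix $\varphi,\beta,p,\Gamma$ as in Proposition~\ref{prop:gap}, let $\F=\F_p$, and set
\[
b=\lceil6\log v\rceil,\quad r=\lceil\sqrt{v/\beta}\,\rceil,\quad L=24r\beta,\quad \lambda=\lfloor\tfrac14\log v\rfloor,\quad d=\lceil v/(\lambda r)\rceil,\quad\Delta=3\lambda2^\lambda .
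\]
Then $b\leq\beta\leq L/24$ and $L\leq48\sqrt{v\beta}\leq48v$. Also $d,\Delta\leq v$ for large $v$.

\subsection{Transcripts and Checks}

Add dummy variables so that the variables form $rd$ groups of $\lambda$ bits. Identify the assignments of one group with $\mathbb H=\{0,\dots,2^\lambda-1\}\subseteq\F$. By interpolation, each literal is a polynomial of degree below $2^\lambda$ in the variable of its group.

Let $\bar c\leq3v$ be the number of clauses. Represent clause $i$ by $P_i=1-\prod(1-\text{literal})$, and let $P=\prod_iP_i$. Each $P_i$ depends on at most three variables, and $P$ has degree at most $\Delta$ in each variable. The sum of $P$ over $\mathbb H^{rd}$ is $\#\varphi$ times a power of two. It therefore vanishes in $\F$ exactly when $p$ divides $\#\varphi$.

A \emph{transcript} assigns arbitrary values to the following:
\begin{itemize}
\item a \emph{coin} $(\kappa_t,a_t)\in\A=\{0,1\}^b\times\F^d$ for each $t\in[2L]$, where $\kappa_t$ is the \emph{tag};
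\item a univariate polynomial $g_{S,j}$ over $\F$ of degree at most $\Delta$, for each $S\subseteq[2L]$ with $1\leq|S|\leq r$ and each $j\in[d]$;
\item an element $e_{S,i}\in\F$ for each $S$ with $|S|=r$ and each $i\in[\bar c+1]$.
\end{itemize}
Let $\Omega$ be the set of transcripts. We call the $a_t$, $g_{S,j}$ and $e_{S,i}$ \emph{entries}, and the last two kinds \emph{messages}.

Let $a_S$ be the concatenation of the $a_t$, $t\in S$, in increasing order. With $t=\max S$, the \emph{honest} messages for given coins are
\[
g_{S,j}(X)=\sum_{x}P(a_{S\setminus\{t\}},a_{t,<j},X,x),\qquad e_{S,i}=\prod_{i'\geq i}P_{i'}(a_S),
\]
where the remaining coordinates $x$ range over $\mathbb H$.

For $|S|=r$, let $S_1\subset\dots\subset S_r=S$ be its initial segments. The \emph{chain} of $S$ is
\[
(M_1,\dots,M_\nu)=(g_{S_1,1},\dots,g_{S_1,d},\ g_{S_2,1},\dots,g_{S_r,d},\ e_{S,1},\dots,e_{S,\bar c+1}),
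\]
of length $\nu=O(v)$. The \emph{value} of a polynomial is its sum over $\mathbb H$, and the value of a field element is itself. Each chain has the following \emph{checks}:
\begin{itemize}
\item $M_1$ has value $0$;
\item if $M_i=g_{S',j}$ and $t=\max S'$, then $M_i(a_{t,j})$ equals the value of $M_{i+1}$;
\item $e_{S,i}=P_i(a_S)\,e_{S,i+1}$ for $i\leq\bar c$;
\item $M_\nu=1$.
\end{itemize}
Each check involves at most five entries. Honest messages pass every check except possibly the first, which they pass exactly when $p$ divides $\#\varphi$.

\subsection{Variables and Constraints}

An \emph{atom} is a nonempty subset of $\Omega$ obtained by fixing at most five entries and prefixes of the tags of total length at most $4L$. Let $\mathcal V$ be the span of the indicators of atoms.

The player's last move is a linear functional $\pE$ on $\mathcal V$, which we parametrize as follows. Let $\iota(\omega)$ be the vector of atom indicators at $\omega\in\Omega$, and let $\Pi$ be the orthogonal projector onto the span of all $\iota(\omega)$. The player chooses a vector $y_{\rm fin}$, and $\pE[\alpha]=(\Pi y_{\rm fin})_\alpha$ for each atom $\alpha$. These numbers are the masses of a signed measure on $\Omega$, so they define a linear functional on $\mathcal V$.

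The span of the $\iota(\omega)$ is the range of the matrix $(|\alpha\cap\alpha'|/|\Omega|)_{\alpha,\alpha'}$, whose entries are explicit products. Hence $\Pi$ is rational and can be computed in time polynomial in the number of atoms.

The player also makes \emph{commitments} $q_{S,j,a',h}(g)$. Here $(S,j)$ indexes a polynomial message, $t=\max S$, $a'\in\F^{j-1}$, $g$ is a polynomial of degree at most $\Delta$, and $h$ is an atom that fixes only tag bits at times before $t$.

The game has $2L$ stages. At stage $t$, the player first chooses the commitments with $\max S=t$. A genuine coin $\zeta^*_t=(\kappa_t^*,a_t^*)$ is then drawn uniformly from $\A$, independently of the past. At \emph{amplitude} $\gamma$, it produces the zero-mean vector
\[
w_t(\zeta)=\gamma\big(\id[\zeta=\zeta_t^*]-1/|\A|\big),\qquad\zeta\in\A .
\]
After the last stage the player chooses $y_{\rm fin}$. The constraints, for all indices, are
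\begin{align}
&\pE[\alpha]\geq0,\qquad \pE[\alpha]\leq0\ \text{ if $\alpha$ fixes the entries of some check to failing values},\label{eq:G1}\\
&w_t(\zeta)\leq\pE[(\kappa_t,a_t)=\zeta]\leq w_t(\zeta)+1/|\A|,\label{eq:G2}\\
&q\geq0,\qquad\sum_gq_{S,j,a',h}(g)\leq\pE[h],\qquad \pE[h,\ a_t=a,\ g_{S,j}=g]\leq q_{S,j,a_{<j},h}(g).\label{eq:G3}
\end{align}
Collecting all moves in $y$, we write them as $Fy+Gw\leq f$. The entries of $F$ and $G$ lie in $[-1,1]$, and those of $f$ lie in $[0,1]$.

There are at most $\binom{6L}{2L}2^{4L}$ choices of tag prefixes. There are $2^{2L}O(v)$ entries, each with at most $\max(p^d,p^{\Delta+1})$ values. Moreover, $d\log p=O(v/r+\log v)$ and $\Delta\log p=O(v^{1/3})$. So the numbers of atoms, variables and constraints are $2^{O(\sqrt{v\beta})}$. We choose $C_0$ so that these numbers, and $2L|\A|$, are all at most $\Gamma$.

\begin{lemma}[Completeness]\label{lem:complete}
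If $p$ divides $\#\varphi$, then at amplitude $1$ some strategy with moves in $\{0,1\}$ always satisfies the constraints.
\end{lemma}
\begin{proof}
Let $\omega^*$ consist of the genuine coins and their honest messages, and take $y_{\rm fin}=\iota(\omega^*)$. Set $q_{S,j,a',h}(g)=1$ if the genuine tags agree with $h$ and $g$ is the honest polynomial for $(a^*_{S\setminus\{t\}},a')$. Set it to $0$ otherwise. This uses only coins before $t$, and \eqref{eq:G1}--\eqref{eq:G3} hold.
\end{proof}

\section{Soundness under Shrunken Disturbances}\label{app:sound}

\begin{lemma}[Soundness]\label{lem:sound}
There is an integer constant $C_2$ such that the following holds with $\varepsilon_0=\Gamma^{-C_2}$. Suppose that $p$ does not divide $\#\varphi$ and that the amplitude is $1/\beta$. Then every randomized strategy satisfies $Fy+Gw\leq f+\varepsilon_0\one$ with probability at most $1/10$.
\end{lemma}

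\begin{proof}
In Steps 1--4 we fix an outcome with $Fy+Gw\leq f+\varepsilon_0\one$. The genuine coins are then constants, and unstarred symbols are functions on $\Omega$. Starred messages are the honest messages for the genuine coins. We write $X\lesssim Y$ for $X\leq Y+\Gamma^{C}\varepsilon_0$, where $C$ does not depend on $C_2$.

Call a function \emph{certified} if it is a nonnegative combination of atom indicators. Each coefficient of a certified $\phi$ is at most $\max\phi$, so \eqref{eq:G1} gives $\pE\phi\geq-\Gamma\varepsilon_0\max\phi$. The proof adds up $\Gamma^{O(1)}$ constraints and certified functions, with all multipliers and maxima bounded by $\Gamma^{O(1)}$. The notation $\lesssim$ therefore absorbs every error.

\nbf{Step 1: single coins.} To \emph{probe} time $t$, read $\kappa_t$ from the left until a bit differs from $\kappa^*_t$ or the tag ends. Let $\rho_t\in[b]$ be the number of bits read. Define
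\[
\hit_t=\id[\kappa_t=\kappa_t^*],\qquad \mathrm{fake}_t=\id[\kappa_t=\kappa^*_t,\ a_t\neq a^*_t].
\]
Up to the tolerance, \eqref{eq:G2} gives the genuine coin mass between $1/(2\beta)$ and $1/\beta+1/|\A|$. Every other coin has mass at most $1/|\A|$, and the upper bounds in \eqref{eq:G2} sum to one. Probing a uniform tag takes at most two bits on average. Hence
\begin{equation}\label{eq:single}
\pE\,1\lesssim1,\qquad \frac1{2\beta}\lesssim\pE\,\hit_t,\qquad \pE\,\mathrm{fake}_t\lesssim2^{-b},\qquad\pE\rho_t\lesssim2+\frac b\beta\leq3 .
\end{equation}

\nbf{Step 2: scans.} For $s\leq t\leq2L$, let
\[
V_{s,t}=\id\Big[\sum_{s\leq i<t}\rho_i<L\ \text{ and }\ \sum_{s\leq i<t}\hit_i<r\Big].
\]
The \emph{scan from $s$} probes $t=s,s+1,\dots$ as long as $V_{s,t}=1$. It sees at most $r$ hits. Let $\suc_s$ indicate that it sees exactly $r$.

A scan is a decision tree that reads fewer than $L+b\leq2L$ bits. Its leaves are atoms that partition $\Omega$. A nonnegative function of its leaf and of five fixed entries is therefore certified. It stays certified after multiplication by the indicator of an atom that fixes at most $2L$ tag bits and no entries.

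\nbf{Step 3: successful scans have substantial mass.} For each $s$, the function
\begin{equation}\label{eq:fwd}
\rho_s\Big(r-\sum_{t\geq s,\ t>L}V_{s,t}\,\hit_t\Big)
\end{equation}
is nonnegative and determined by the scan from $s$. So it is certified. We claim that, for each $t>L$, so is
\begin{equation}\label{eq:bwd}
\sum_{s\leq t}\rho_sV_{s,t}\,\hit_t+L\sum_s\suc_s-L\,\hit_t .
\end{equation}

To see this, probe $t,t-1,\dots$ and stop at the largest $s_0$ with $V_{s_0,t}=0$. Such an $s_0$ exists because $t>L$. This backward tree reads fewer than $L+2b\leq2L$ bits. Fix one of its leaves $\alpha$. If $\hit_t=0$ on $\alpha$, the negative term of \eqref{eq:bwd} vanishes there. Otherwise $\rho_t=b$, and there are two cases.
\begin{itemize}
\item If $\sum_{s_0\leq s<t}\rho_s\geq L$, then $\sum_{s_0<s\leq t}\rho_s\geq L$, since $\rho_t\geq\rho_{s_0}$. The terms with $s>s_0$ in the first sum of \eqref{eq:bwd} are constant on $\alpha$ and total at least $L$.
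\item If not, then $[s_0,t-1]$ contains $r$ hits and takes fewer than $L$ bits to probe. So $\suc_{s_0}=1$ on $\alpha$.
\end{itemize}
In both cases, terms that are constant on $\alpha$ offset the negative term. Every remaining term is a nonnegative function of one forward scan, so its product with $\id_\alpha$ is certified. Summing over $\alpha$ proves the claim.

Now add \eqref{eq:fwd} over $s\in[2L]$ and \eqref{eq:bwd} over $L<t\leq2L$. The terms containing $V_{s,t}$ cancel. By \eqref{eq:single},
\[
\frac{L^2}{2\beta}\lesssim6rL+L^2\sum_s\pE\,\suc_s .
\]
Since $6rL=L^2/(4\beta)$, we obtain
\begin{equation}\label{eq:lowersucc}
\frac1{4\beta}\lesssim\sum_s\pE\,\suc_s .
\end{equation}

\nbf{Step 4: success requires a fake coin or a lucky commitment.} Let $t=\max S'$. Call $g$ \emph{lucky} for $(S',j)$ if
\[
g\neq g^*_{S',j}\qquad\text{and}\qquad g(a^*_{t,j})=g^*_{S',j}(a^*_{t,j}).
\]
Let $I_{S',j}=\id[a_t=a_t^*\text{ and }g_{S',j}\text{ is lucky}]$.

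Fix $s$ and a successful leaf $\alpha$ of its scan. Let $S$ be the set of its $r$ hits, with chain $M_1,\dots,M_\nu$, and put $U_i=\id[M_i=M_i^*]$. Then
\begin{equation}\label{eq:tele}
1=U_1+\sum_{i<\nu}(U_{i+1}-U_i)+(1-U_\nu).
\end{equation}
If $U_1=1$, the first check fails, because $p$ does not divide $\#\varphi$. If $U_\nu=0$, the last check fails.

Suppose that $U_{i+1}=1$, that the check linking $M_i$ and $M_{i+1}$ passes, and that every $a_t$ in this check is genuine. Then either $M_i=M_i^*$ or $M_i$ is a lucky polynomial. Thus
\[
U_{i+1}-U_i\leq\id[\text{the check fails}]+\sum_{a_t\text{ in the check}}\id[a_t\neq a_t^*]+I_{S',j},
\]
where the last term is present only if $M_i=g_{S',j}$. This inequality involves at most five entries, so its slack times $\id_\alpha$ is certified. The same holds for the two end terms of \eqref{eq:tele}. Failing checks have mass $\lesssim0$ by \eqref{eq:G1}. Multiplying \eqref{eq:tele} by $\id_\alpha$ gives
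\begin{equation}\label{eq:leaf}
\pE[\alpha]\lesssim\nu\sum_{t\in S}\pE[\id_\alpha\,\mathrm{fake}_t]+\sum_{i\leq r}\sum_{j\leq d}\pE[\id_\alpha I_{S_i,j}].
\end{equation}

We sum \eqref{eq:leaf} over the successful leaves. The leaves are disjoint, so the first term contributes $\lesssim2L\nu2^{-b}$ by \eqref{eq:single}.

For the second term, let $\mathcal H_{s,t}$ be the set of nodes at which the scan from $s$ is about to probe $t$. These are disjoint atoms that fix only tag bits before $t$. For $h\in\mathcal H_{s,t}$, let $S_h$ consist of $t$ and the hits recorded in $h$. Group the terms by $t=\max S_i$ and by the node $h\in\mathcal H_{s,t}$ that contains $\alpha$. All leaves in one group have $S_i=S_h$, and $\id_h$ minus their indicators is a sum of indicators of other leaves. So, for each $j$, the group contributes $\lesssim\pE[\id_hI_{S_h,j}]$.

With $a'=a^*_{t,<j}$, define
\[
X_{s,t,j}=\sum_{h\in\mathcal H_{s,t}}\ \sum_{g\text{ lucky for }(S_h,j)}q_{S_h,j,a',h}(g)^+,\qquad
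Z_{s,t,j}=\sum_{h\in\mathcal H_{s,t}}\ \sum_gq_{S_h,j,a',h}(g)^+ .
\]
The last constraint in \eqref{eq:G3} now yields
\begin{equation}\label{eq:uppersucc}
\sum_s\pE\,\suc_s\lesssim4L^2\nu2^{-b}+\sum_{s\leq t}\sum_jX_{s,t,j}.
\end{equation}
The other constraints in \eqref{eq:G3} give
\begin{equation}\label{eq:total}
Z_{s,t,j}\lesssim\sum_{h\in\mathcal H_{s,t}}\pE[h]\lesssim\pE\,1\lesssim1 .
\end{equation}

\nbf{Step 5: luck is rare.} The variables $X_{s,t,j}$ and $Z_{s,t,j}$ are defined on every outcome, whether or not the constraints hold. Condition on the player's randomness, the genuine coins before $t$, and $a^*_{t,<j}$. This fixes $\mathcal H_{s,t}$, the stage-$t$ commitments, $Z_{s,t,j}$ and the polynomials $g^*_{S_h,j}$. The point $a^*_{t,j}$ is still uniform in $\F$.

Two distinct polynomials of degree at most $\Delta$ agree at no more than $\Delta$ points. Hence $\E[X_{s,t,j}/Z_{s,t,j}]\leq\Delta/p$, with the convention $0/0=0$. By Markov's inequality, with probability at least $9/10$,
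\[
\sum_{s\leq t}\sum_jX_{s,t,j}/Z_{s,t,j}\leq40L^2d\Delta/p=O(v^{-2}).
\]
Suppose that this event occurs and that the constraints hold up to $\varepsilon_0$. Since $4L^2\nu2^{-b}=O(v^{-3})$, the bounds \eqref{eq:lowersucc}, \eqref{eq:uppersucc} and \eqref{eq:total} imply
\[
\frac1{4v}\leq\frac1{4\beta}\leq O(v^{-2})+\Gamma^{C-C_2}.
\]
This is false for large $v$ once $C_2\geq C+1$.
\end{proof}

\section{From the Game to a Time-invariant Plant}\label{app:plant}

\subsection{Proof of Proposition~\ref{prop:gap}}

\nbf{Dynamics.} A new game starts at every time step. The game that ends at time $t$ takes its coins from $w_{t-2L},\dots,w_{t-1}$. Its stage-$i$ commitments are part of the input at time $t-2L+i-1$, and its last move is part of the input at time $t$. Each commitment is thus made before the corresponding coin is observed. The input $u_t$ holds one move for each of the $2L+1$ current games, together with a slack vector $s_t$.

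The state contains delay lines for the last $2L$ coin vectors and the last $2L$ sets of moves. Let $\varrho_t$ be $Fy+Gw$ for the game that ends at $t$, evaluated on these stored values and the current input. It is a linear function of $z_t$. The remaining part $o_t$ of the state obeys
\[
o_{t+1}=\Lambda(\varrho_t-s_t)+w^o_t,\qquad\Lambda=8\Gamma/\varepsilon_0,
\]
where $w^o_t$ is the corresponding part of the disturbance. The matrix $A$ is nilpotent, and $n+m=\Gamma^{O(1)}$.

\nbf{Disturbances.} The disturbance is the game vector at amplitude $1/\beta$, placed at the head of its delay line, plus an independent perturbation. The perturbation is uniform on the $2n$ signed coordinate vectors of length $\Gamma^{-C_3}$. This is a single block, uniform on a list of $2n|\A|$ vectors in $\W$. It has mean zero and covariance at least $\Gamma^{-2C_3}I/n$.

Choose $C_3$ so large that the perturbations change each entry of $\varrho_t$ by at most $\varepsilon_0/4$, even after multiplication by $\beta$. For such $C_3$, the genuine coin can also be read off from the disturbance.

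\nbf{Constraints and cost.} Impose the upper bounds
\[
o\leq\Lambda\big(f+\tfrac14\varepsilon_0\one\big)+\Gamma\one .
\]
All other upper and lower bounds on the coordinates of $z$ are $\pm\Gamma^{C_4}$. The two policies below use moves in $[0,1]$ and slacks with $|s_t|\leq|\varrho_t|$ entrywise. Under any disturbances in $\beta\W$, all their signals are therefore bounded by $\Gamma^{O(1)}$. Choose $C_4$ so that these signals use at most half of $\Gamma^{C_4}$. Let
\[
l(z)=\Gamma^{-C_5}\|z\|_2^2+16\,\Gamma\varepsilon_0^{-2}\|s\|_2^2,
\]
with $C_5$ so large that the first term is at most $1$ on $\Z$.

The linear policy that plays zero moves and $s_t=\varrho_t$ gives $o_{t+1}=w_t^o$. So Assumption~\ref{ass:K} holds with $\epsilon_F=1/2$. Each bound has absolute value at least one, and dividing by it puts the constraints in the form $Dz\leq\one$. All magnitudes, bit lengths and the construction time are $\Gamma^{O(1)}$. This determines $C_1$.

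\nbf{Part (a).} Under the disturbances $\beta w_t$, the games have amplitude $1$. Play each game as in Lemma~\ref{lem:complete}. Use zero moves in a game that began before time $0$ or has seen a disturbance outside the support. Always take
\[
s_t=\big(\varrho_t-f-\tfrac14\varepsilon_0\one\big)^+ .
\]
Since $\beta\leq\Gamma$, this policy is safe for $\beta\W$. For $t\geq2L$, it has $s_t=0$ almost surely. Hence $J^*_\beta\leq1$.

\nbf{Part (b).} Let $t\geq\Gamma\geq2L$. Any policy induces a randomized strategy for the game that ends at $t$, at amplitude $1/\beta$. Earlier disturbances and all perturbations count as the player's own randomness.

If $l(z_t)\leq\Gamma$, then $\|s_t\|_\infty\leq\varepsilon_0/4$. If also $z_{t+1}\in\Z$, then
\[
\varrho_t\leq f+\Big(\frac{\varepsilon_0}4+\frac{\varepsilon_0}4+\frac{\Gamma+1}\Lambda\Big)\one\leq f+\tfrac34\varepsilon_0\one .
\]
Removing the perturbations gives $Fy+Gw\leq f+\varepsilon_0\one$. By Lemma~\ref{lem:sound}, this has probability at most $1/10$.\qed

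\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that such a controller exists, and let $\varphi$ be a sparse formula on $v$ variables. Let $\Gamma$ be the least power of two such that
\[
\log\Gamma\geq C_0\sqrt{v\beta'},\qquad\text{where }N=\Gamma^{C_1}\text{ and }\beta'=\max\{\beta(N),\lceil6\log v\rceil\}.
\]
It exists because $\beta(N)=o(\log N)$. Minimality of $\Gamma$ and monotonicity of $\beta(\cdot)$ give $\log^2N=O(v\beta')$. Since $\log N\geq\sqrt v$, we have $\beta'=O(\beta(N)+\log\log N)=o(\log N)$. It follows that $\log N=o(v)$, that $\beta'\leq v$ for large $v$, and that the time in (i) is $2^{O(cv)}$.

For large $v$, the interval $[v^6,v^7]$ contains at least $v+1$ primes. For each of the first $v+1$, build the instance of Proposition~\ref{prop:gap} with margin $\beta'$ and simulate the controller on it. Say that a run \emph{passes} if $z_0,\dots,z_T\in\Z$ and the average cost is at most $\Gamma/4$.

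If $\varphi$ is unsatisfiable, then $J^*_{\beta(N)}\leq J^*_{\beta'}\leq1$ for every prime. For $c<1/C_1$ and large $v$, we have $2N^c\leq\Gamma/4$. So each run passes with probability at least $2/3$.

If $\varphi$ is satisfiable, then $1\leq\#\varphi\leq2^v$, so one of the primes does not divide $\#\varphi$. In a passing run, at least $3T/4$ of the times $t<T$ have $l(z_t)\leq\Gamma$ and $z_{t+1}\in\Z$. At least $T/2$ of these satisfy $t\geq\Gamma$, because $T\geq N\geq4\Gamma$. For that prime, Proposition~\ref{prop:gap}(b) bounds the expected number of such times by $T/10$. So a run passes with probability at most $1/5$.

Repeating each simulation $O(\log v)$ times decides satisfiability with bounded error. The total time is polynomial in $N$ and in the controller's time, hence $2^{O(cv)+o(v)}$. For small enough $c$, this contradicts rETH.\qed

\end{document}
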